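# SHARP-OPTIMAL NONPARAMETRIC REGRESSION WITH SINGULAR FISHER INFORMATION: FINITE MIXTURES OF CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response is generated by one of $m\ge2$ unknown curves on $[0,1]$, and the label of the curve is not recorded. The response density belongs to a known, smooth and strongly identifiable one-parameter family. The curves have a given compact range and lie in a Sobolev ball of integer order $\alpha$ and squared radius $Q$. They may cross or merge, and then the Fisher information matrix is singular. The mixing weights are unknown Hölder-$1/2$ functions, and the design density is known, continuous and positive. We prove that the minimax integrated squared Wasserstein error for the conditional mixing distribution is $PQ^{\beta}(nF)^{-2\alpha\beta}(1+o(1))$, where $\beta=1/((4m-2)\alpha+1)$. The constant $P$ depends only on $\alpha$ and $m$ and is given by a variational formula. The information $F$ is explicit. It combines a Bhattacharyya information of order $2m-1$ with a power mean of the design density of order $-1/(2m-1)$.

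*Key words and phrases.* Mixture of regressions, singular information, exact minimax constant, Wasserstein distance, Bhattacharyya information.

## 1. Introduction

Exact minimax constants in curve estimation go back to Pinsker (1980) and, for regression, to Nussbaum (1985) and Golubev and Nussbaum (1990). Efromovich (1996) treated iid pairs with a general density $p(y|f(x))\pi(x)$. He found that near a curve $f_0$ the model and the design enter the constant through one number, the harmonic mean of $\pi(x)I(f_0(x))$, where $I$ is the Fisher information. His theory requires $I>0$. It covers mixtures with known components and leaves vector-valued curves as an extension.

We study a vector-valued model in which positivity of the information fails. The $n$ iid pairs $(Y,X)$ have density
$$
\pi(x)\sum_{j=1}^m w_j(x)\,p(y|f_j(x)),\qquad x\in[0,1],\tag{1.1}
$$
with unknown curves $f_j$ and unknown weights $w_j$. The object of interest is the distribution $G_x$ that puts mass $w_j(x)$ at $f_j(x)$. The information matrix is singular wherever two curves meet or a weight vanishes, and we exclude neither event.

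Without a predictor the optimal rate is known. After the work of Chen (1995), Heinrich and Kahn (2018) showed that it is $n^{-1/(4m-2)}$ in Wasserstein distance; see also Ho and Nguyen (2019) and Wu and Yang (2020). These results give rates and not exact constants. With a predictor, Huang, Li and Wang (2013) studied identifiability and local likelihood estimation under regularity conditions. Aragam and Yang (2023) proved uniform consistency for intersecting curves, and Ho, Yang and Jordan (2022) obtained rates for parametric curves. To our knowledge, even the minimax rate for (1.1) has not been determined.

We find both the rate and the constant. Put $k=2m-1$ and $\beta=1/(2k\alpha+1)$. Under the conditions of Section 2, for curves with values in a compact interval $K$, the minimax risk is
$$
P(\alpha,m)\,Q^{\beta}\Big[n\min_{\theta\in K}J(\theta)\Big]^{-2\alpha\beta}\Big[\int_0^1\pi^{-1/k}(x)\,dx\Big]^{1-\beta}(1+o(1)).\tag{1.2}
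$$
Here $J$ is the information in the $k$th derivative of $p(y|\theta)$ that is not explained by the lower derivatives. A local version holds as well, and for $k=1$ its expression has the form found by Efromovich.

The rate $n^{-2\alpha/(2k\alpha+1)}$ is faster than the rate $n^{-2\alpha/(2k\alpha+k)}$ guaranteed by smoothing the conditional moments in the usual way and inverting them. The limit problem is also of a different kind from Pinsker's: the first $k-1$ moment curves are seen without noise, and the $k$th is seen in white noise.

Several ingredients are borrowed. Moment matching is standard for mixtures [Lindsay (1989), Heinrich and Kahn (2018)]. Interpolation of a step function at the atoms is taken from Wu and Yang (2020). The allocation of Sobolev energy among short intervals follows Golubev and Nussbaum (1990) and Efromovich (1996). Constants defined through rescaled Bayes problems appear in Donoho and Johnstone (1998). The main new steps are a stability inequality for moving atoms and a reduction of the whole parameter class to the limit problem with known weights.

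Section 2 contains the lower bound and Section 3 an estimator that attains it. Section 4 evaluates the constant for two curves. Examples and extensions are given in Sections 5 and 6, and all proofs in Section 7.

## 2. Lower bound

Fix integers $m\ge2$ and $\alpha\ge1$, numbers $Q,L>0$ and a nondegenerate compact interval $K$. Let $H^\alpha$ be the $L_2$ Sobolev space of order $\alpha$. Let $H_0^\alpha$ be its subspace of functions whose derivatives of orders $0,\dots,\alpha-1$ vanish at both ends of the interval.

The class $\mathscr M$ consists of all $\omega=(f_1,\dots,f_m,w_1,\dots,w_m)$ such that $f_j\in H^\alpha[0,1]$ takes values in $K$, $w(x)$ is a probability vector, and
$$
\sum_{j=1}^m\int_0^1\big(f_j^{(\alpha)}\big)^2dx\le Q,\qquad |w_j(x)-w_j(x')|\le L|x-x'|^{1/2}.
$$
Write $[t]$ for the unit mass at $t$ and set $G_x=\sum_jw_j(x)[f_j(x)]$.

To treat global and local risks together, we measure the curves from a known Lipschitz function $f_0$. Thus $(Y,X)$ has density
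$$
\pi(x)\int p(y|f_0(x)+t)\,G_x(dt),
$$
which is (1.1) when $f_0=0$. The densities $p(y|\theta)$ are taken with respect to a $\sigma$-finite measure $\mu$. They are defined on an open interval $\Theta$ containing $\Theta_0=f_0([0,1])+K$.

The Wasserstein distance $W_1$ is the $L_1$ distance between distribution functions. The minimax risk is
$$
R_n=\inf_{\hat G}\sup_{\omega\in\mathscr M}E_\omega\int_0^1W_1^2(\hat G_x,G_x)\,dx,
$$
where randomized estimators are allowed. For a single curve and a point estimate, this loss is the integrated squared error.

We use three regularity conditions. Derivatives $p^{(l)}$ are taken in $\theta$.

R1. The density $p(y|\theta)$ is positive and $2m$ times continuously differentiable in $\theta$. Every point of $\Theta$ has a neighborhood $V$ with $\int\bar p^{\,3}\underline p^{-2}d\mu<\infty$, where $\bar p=\max_{0\le l\le2m}\sup_V|p^{(l)}|$ and $\underline p=\inf_Vp$.

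R2. For distinct $\theta_i\in\Theta$ and positive integers $n_i$ with sum $2m$, the functions $p^{(l)}(\cdot|\theta_i)$, $0\le l<n_i$, are linearly independent in $L_1(\mu)$.

R3. The density $\pi$ is known, continuous and positive on $[0,1]$.

Let $S_l(y;\theta)=p^{(l)}(y|\theta)/(l!\,p(y|\theta))$ and $S=(S_1,\dots,S_k)^\top$. The matrix $\mathbf I(\theta)=E_\theta SS^\top$ of Bhattacharyya (1946) is continuous by R1 and nonsingular by R2. Define
$$
J(\theta)=\frac1{(\mathbf I^{-1}(\theta))_{kk}}=\min_{b}E_\theta\Big(S_k+\sum_{l<k}b_lS_l\Big)^2.\tag{2.1}
$$
For a positive continuous function $j$, define the *nonparametric information of order $k$* by
$$
F(\pi,j)=\Big(\int_0^1[\pi(x)j(x)]^{-1/k}dx\Big)^{-k}.
$$

We next define the constant. Fix a length $T>0$ and a constant probability vector $w$. For $g=(g_1,\dots,g_m)$ on $[0,T]$, put
$$
\Gamma_u=\sum_jw_j[g_j(u)],\qquad M_l(u)=\sum_jw_jg_j^l(u).
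$$
A finitely supported prior $\Pi$ on $(H_0^\alpha[0,T])^m$ is called *matched* if the functions $M_1,\dots,M_{k-1}$ are the same for all $g$ in its support. Its energy is $e(\Pi)=E\sum_j\int(g_j^{(\alpha)})^2du$. Let $r_\lambda(\Pi)$ be the Bayes risk for the loss $\int_0^TW_1^2(\hat\Gamma_u,\Gamma_u)\,du$ when one observes
$$
dZ(u)=M_k(u)\,du+\lambda^{-1/2}d\mathbb B(u),\tag{2.2}
$$
where $\mathbb B$ is a Brownian motion. Set
$$
P=P(\alpha,m)=\sup\frac{r_\lambda(\Pi)}{e(\Pi)^\beta\,(T\lambda^{-1/k})^{1-\beta}}.\tag{2.3}
$$
The supremum is over $T$, $w$, $\lambda>0$ and matched priors with positive energy.

THEOREM 2.1. *The constant $P$ is positive and finite. Under* R1–R3, *for every $t\in K$,*
$$
\liminf_{n\to\infty}n^{2\alpha\beta}R_n\ge PQ^\beta F\big(\pi,J(f_0+t)\big)^{-2\alpha\beta}.\tag{2.4}
$$

## 3. Method of sharp-optimal estimation

The estimator uses knowledge of $\mathscr M$, $f_0$, $p$ and $\pi$. Fix a small $\eta>0$. Choose $h\sim n^{-\beta}$ so that $[0,1]$ divides into *cells* $\mathcal C$ of length $\ell=\eta h$, and put $\delta=h^\alpha$. Then $nh\delta^{2k}\to1$ and $\delta^2\sim n^{-2\alpha\beta}$. For an interval $I$ let
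$$
e_I(\omega)=h^{-1}\sum_j\int_I(f_j^{(\alpha)})^2dx.
$$
This is the energy of the rescaled curves $f_j(hu)/\delta$.

Form three independent subsamples of Poisson sizes with means $\eta n$, $\eta n$ and $(1-3\eta)n$. The data suffice for this except with exponentially small probability, in which case we return a fixed estimate.

*The pilot.* Fix a bounded vector statistic $U(y)$ whose mean $\tau(\theta)=E_\theta U$ inherits R2 on $\Theta_0$, in the sense that the corresponding vectors $\tau^{(l)}(\theta_i)$ are linearly independent. Such a statistic exists; see Section 7. Using the first subsample, set
$$
\hat\nu(I)=\frac1{\eta n}\sum_{X_i\in I}\frac{U(Y_i)}{\pi(X_i)},\qquad \nu_\omega(I)=\int_I\!\int\tau(f_0(x)+t)\,G_x(dt)\,dx,
$$
$$
\kappa_{\mathcal C}(\omega)=\max\Big\{\delta^{-1}\Big(\ell^{-1}\sup_{I\subset\mathcal C}|\hat\nu(I)-\nu_\omega(I)|\Big)^{1/k},\ \eta^{\alpha-1/2}e_{\mathcal C}(\omega)^{1/2}\Big\},\tag{3.1}
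$$
where $I$ runs over intervals. From a fixed countable dense subset of $\mathscr M$ choose $\tilde\omega_{\mathcal C}$ with $\kappa_{\mathcal C}(\tilde\omega_{\mathcal C})\le\inf_{\mathscr M}\kappa_{\mathcal C}+1$. On $\mathcal C$, the pilot $\tilde G_x$ is the mixing distribution of $\tilde\omega_{\mathcal C}$, and $\tilde f_j$ denote its curves.

PROPOSITION 3.1. *Under* R1–R3, *the maximal risk of $\tilde G$ over $\mathscr M$ is $O(n^{-2\alpha\beta})$.*

*The refinement.* Fix a small $\varepsilon$ and a large $A$. A cell is *ambiguous* if two parameters with $\kappa_{\mathcal C}<A$ have mixing distributions more than $\varepsilon\delta$ apart on a subset of $\mathcal C$ of measure greater than $\varepsilon\ell$. On the other cells the pilot is already accurate enough.

We shall show that in an ambiguous cell all $m$ curves lie within $O(\delta)$ of each other. The weights cannot be found from one such cell, but the second subsample recovers them by pooling many cells. We then cover most ambiguous cells by disjoint segments that begin and end in ambiguous cells. On each segment the third subsample is used in a minimax rule, with a multiple of the local energy subtracted from the loss. The details are in Section 7.

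THEOREM 3.1. *Assume* R1–R3 *and put $J_K(x)=\min_{t\in K}J(f_0(x)+t)$. Then*
$$
\limsup_{n\to\infty}n^{2\alpha\beta}R_n\le PQ^\beta F(\pi,J_K)^{-2\alpha\beta}.\tag{3.2}
$$

The two theorems and the continuity of $J$ give the main result.

COROLLARY 3.1. *Assume* R1–R3.

(a) *If $f_0=0$, then $R_n$ is given by* (1.2).

(b) *If $K=[-\rho,\rho]$, then as $\rho\to0$ both the lower and the upper limit in $n$ of*
$$
\big[nF(\pi,J(f_0))\big]^{2\alpha\beta}R_n
$$
*tend to $PQ^\beta$.*

In particular, the constant does not depend on the Hölder constant $L$ of the weights.

## 4. The constant for two curves

For $m=2$, the least favorable prior hides only a sign on each of many short intervals. Here $\beta=1/(6\alpha+1)$. Let $\operatorname{mmse}(p,z)$ be the minimal mean squared error for estimating $\xi\sim\text{Bernoulli}(p)$ from $\sqrt z\,\xi+N(0,1)$. Put
$$
C_\alpha=\sup_{0\ne\varphi\in H_0^\alpha[0,1]}\frac{\int\varphi^2}{\big(\int(\varphi^{(\alpha)})^2\big)^\beta\big(\int\varphi^6\big)^{2\alpha\beta}}.
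$$

THEOREM 4.1. *With the supremum over $0<w<1/2$, $0<p<1$ and $z>0$,*
$$
P(\alpha,2)=C_\alpha\sup\frac{16w^2(1-2w)^2\,z^{2\alpha\beta}\operatorname{mmse}(p,z)}{[2w(1-w)(1-2w)]^{4\alpha\beta}\,\big[\tfrac12+2p(1-p)(1-2w)^2\big]^\beta}.\tag{4.1}
$$

## 5. Examples

In Cases 1–3 the powers $\theta,\dots,\theta^k$ have unbiased polynomial estimators, so R2 follows by Hermite interpolation. Condition R1 holds for small $V$. The entries of $\mathbf I(\theta)$ are the Taylor coefficients in $(s,t)$ of
$$
\int p(y|\theta+s)\,p(y|\theta+t)/p(y|\theta)\,d\mu .
$$
In these cases the integral is a function of $st$, so $\mathbf I$ is diagonal.

*Case 1 (Normal location).* For $N(\theta,\sigma^2)$ with known $\sigma$, the integral is $e^{st/\sigma^2}$ and $J=1/(k!\sigma^{2k})$. Hence
$$
R_n\sim PQ^\beta\,(k!\sigma^{2k}/n)^{2\alpha\beta}\Big(\int\pi^{-1/k}\Big)^{1-\beta}.
$$
For two curves and $\alpha=2$ the rate is $n^{-4/13}$, compared with $n^{-4/5}$ for one curve.

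*Case 2 (Normal scale).* For $N(0,\theta)$ the integral is $(1-st/\theta^2)^{-1/2}$, and $J(\theta)=\binom{2k}k(2\theta)^{-2k}$.

*Case 3 (Counts).* For Poisson responses $J(\theta)=1/(k!\theta^k)$. For binomial responses with $N\ge k$ trials and $0<\theta<1$, $J(\theta)=\binom Nk[\theta(1-\theta)]^{-k}$.

*Case 4 (Logistic location).* The ratios $p^{(l)}/p$ are bounded, which gives R1, and R2 follows by taking Fourier transforms. The score $S_l$ is a polynomial of degree $l$, with leading coefficient $\pm(l+1)$, in the uniform variable $(1+e^{\theta-Y})^{-1}$. The residual in (2.1) is therefore a Legendre polynomial, and $J=(k+1)^2(2k+1)^{-1}\binom{2k}k^{-2}$.

## 6. Extensions

*Design of experiments.* By Hölder's inequality, the local constant in Corollary 3.1(b) is minimized over design densities by
$$
\pi^*(x)\propto J(f_0(x))^{-1/(2m)}.
$$
For Poisson responses this is $\pi^*\propto f_0^{1-1/(2m)}$. Setting $m=1$ gives the design in (6.1) of Efromovich (1996).

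*Constant weights.* The proof of Theorem 2.1, with its correction $\zeta$ set to zero, uses only constant weights. It gives (2.4) with $J$ replaced by $E_\theta S_k^2$. Hence the rate is the same for constant weights and for every intermediate class of weights. In Cases 1–3 the constant is also the same.

*Open problems.* We do not treat multivariate predictors, sequential sampling or adaptation to $(\alpha,Q,m)$. The estimator is not computationally explicit, and for $m\ge3$ we have no simpler expression for $P$ than (2.3).

## 7. Proofs

Positive constants are denoted by $c$ and $C$. We start with classical facts about moments.

LEMMA 7.1. *Consider probability measures with at most $m$ atoms.*

(a) *If two of them have the same first $k-1$ moments and one has fewer than $m$ atoms, they are equal.*

(b) *The first $k$ moments determine the measure. At positive weights and $m$ distinct atoms, the map from weights and atoms to these moments is a local diffeomorphism. The measures with exactly $m$ atoms thus correspond to an open set $\mathscr O\subset\mathbb R^k$ of moment vectors.*

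PROOF. For (a), integrate the square of the monic polynomial whose roots are the atoms of the measure with fewer than $m$ atoms. Both measures are then supported on these roots, and interpolation identifies the weights. Uniqueness in (b) follows by interpolation at no more than $2m$ points. A tangent vector $(\dot w,\dot t)$ in the kernel of the differential satisfies $\sum_j[\dot w_jR(t_j)+w_j\dot t_jR'(t_j)]=0$ for all polynomials $R$ of degree at most $k$. By Hermite interpolation it is zero. □

PROOF OF THEOREM 2.1. Take a symmetric measure with $m$ atoms and change only its $k$th moment slightly. Lemma 7.1(b) gives a measure $\sum w_j[a_j]$ that differs from its reflection but has the same first $k-1$ moments. For nonzero $\varphi\in H^\alpha_0$, the uniform prior on $g=\pm\varphi a$ is matched and has positive risk. Hence $P>0$.

We now prove (2.4) with $P$ replaced by any positive value $P'$ of the ratio in (2.3). Together with Proposition 3.1, whose proof does not involve $P$, this also gives $P<\infty$.

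*The prior.* The ratio in (2.3) is invariant under
$$
g(u)\mapsto ag(u/b),\qquad T\mapsto bT,\qquad \lambda\mapsto\lambda/(a^{2k}b),
$$
because $r_\lambda$ is multiplied by $a^2b$ and $e$ by $a^2b^{1-2\alpha}$. We may therefore prescribe both $\lambda$ and $e/T$.

By continuity we may assume that $t$ is interior to $K$. Put
$$
\theta(x)=f_0(x)+t,\qquad \lambda(x)=\pi(x)J(\theta(x)),\qquad \Lambda=\int_0^1\lambda^{-1/k}dx.
$$
Let $\Pi_x$, of length $T(x)$, be the rescaled prior with intensity $\lambda(x)$ and with $e/T=(1-\varepsilon)Q\lambda(x)^{-1/k}/\Lambda$. Then
$$
\int_0^1\frac{r_{\lambda(x)}(\Pi_x)}{T(x)}\,dx=P'[(1-\varepsilon)Q]^\beta\Lambda^{1-\beta}.\tag{7.1}
$$
Divide $[0,1]$ into consecutive intervals $[x_i,x_i+hT(x_i)]$. On the $i$th interval put $f_j=t+\delta g_j(u)$, where $u=(x-x_i)/h$ and the $g\sim\Pi_{x_i}$ are drawn independently. On the remainder put $f_j=t$.

*A correction that lowers the information to $J$.* On one interval, fix a support point $g^0$ and let $D_g=M_k(\cdot\,;g)-M_k(\cdot\,;g^0)$. Let $\mathscr U$ be the open set on which the measure of $g^0$ has $m$ atoms. By Lemma 7.1(a), every support point has $m$ atoms on $\mathscr U$, and $D_g=0$ off $\mathscr U$.

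Take a smooth function $0\le\zeta\le1$ with compact support in $\mathscr U$, chosen once before rescaling. Let $b_l$ be the minimizers in (2.1) at $\theta(x_i)$. By Lemma 7.1(b) we can perturb the weights and the rescaled curves on the support of $\zeta$ so that $M_k$ is unchanged and
$$
M_l\ \text{ becomes }\ M_l+\delta^{k-l}b_l\zeta D_g,\qquad l<k.
$$
Since $H^\alpha$ is an algebra and is stable under smooth maps, the perturbation is $O(\delta)$ in $H^\alpha$, uniformly in $i$.

The weights now have Hölder-$1/2$ constant $O(\delta h^{-1/2})=o(1)$ in $x$. The total energy tends to $(1-\varepsilon)Q$ in probability. So the prior probability of $\mathscr M$ tends to one. Projecting estimates onto $[t-C\delta,t+C\delta]$ does not increase the loss and makes it $O(\delta^2)$. Hence $R_n$ is at least the Bayes risk minus $o(\delta^2)$.

*The Bayes risk.* The posterior on each interval depends only on the observations in that interval. Let $p_g(y|x)$ be the conditional density after the correction. Taylor's formula at $\theta(x)$ gives
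$$
p_g-p_{g^0}=\delta^kD_g(u)\Big(S_k+\zeta(u)\sum_{l<k}b_lS_l\Big)p(y|\theta(x))+O(\delta^{k+1}\bar p(y)).
$$
Let $x_i\to x$. By R1 and dominated convergence, $\delta^{-k}(\sqrt{p_g}-\sqrt{p_{g^0}})$ converges in $L_2(du\times\mu)$. Since $nh\delta^{2k}\to1$, the usual quadratic mean expansion shows that the likelihood ratios converge to those of a Gaussian shift with Gram matrix
$$
\pi(x)\int D_gD_{g'}\,E_{\theta(x)}\Big(S_k+\zeta(u)\sum_{l<k}b_lS_l\Big)^2du.
$$
For a finite prior, the Bayes risk is the mean of a bounded continuous function of the posterior. The rescaled Bayes risks therefore converge, uniformly in $i$ by compactness.

As $\zeta\uparrow1_{\mathscr U}$, the Gram matrix tends to $\lambda(x)\int D_gD_{g'}du$, which is that of (2.2). Summing over the intervals shows that $\liminf\delta^{-2}R_n$ is at least (7.1). Let $\varepsilon\to0$ and note that $\Lambda^{1-\beta}=F(\pi,J(f_0+t))^{-2\alpha\beta}$. □

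We turn to the upper bound. By R1 and R2, the divided differences $p(\cdot|[\theta_1,\dots,\theta_i])$, $1\le i\le2m$, are continuous in $L_1(\mu)$ and linearly independent on $\Theta_0^{2m}$. Near each point, finitely many bounded test functions preserve this independence. Compactness gives the statistic $U$ of Section 3.

The corresponding divided differences of $\tau$ form a continuously differentiable matrix of full rank. Its pseudoinverse gives Lipschitz vectors $a_l(\theta_1,\dots,\theta_{2m})$ with $\langle a_l,\tau(\theta_i)\rangle=\theta_i^l$ for all $i$ and $0\le l\le k$.

Write $\|\cdot\|_{BV}$ for the supremum plus the total variation. This norm is submultiplicative, and it is bounded on $f_0$ and on the curves of $\mathscr M$. Evaluate the $a_l$ along the $2m$ curves of two parameters $\omega,\omega'$, shifted by $f_0$, and integrate by parts. For any $R_x(t)=\sum_{l\le k}r_l(x)t^l$ we obtain
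$$
\Big|\int_I\!\int R_x\,d(G_x-G'_x)\,dx\Big|\le C\max_l\|r_l\|_{BV(I)}\sup_{I'\subset I}|\nu_\omega(I')-\nu_{\omega'}(I')|.\tag{7.2}
$$
The test polynomial may thus follow the curves exactly. This is the basis of the stability inequality.

LEMMA 7.2. *Let $\omega,\omega'\in\mathscr M$ have curves $t_1,\dots,t_{2m}$, and let $I_0\subset[0,1]$ be an interval of length $\ell_0$. Put*
$$
N_0=\ell_0^{-1}\sup_{I\subset I_0}|\nu_\omega(I)-\nu_{\omega'}(I)|,\qquad r=\ell_0^{\alpha-1/2}\Big(\sum_i\int_{I_0}(t_i^{(\alpha)})^2\Big)^{1/2},
$$
*$\Delta(x)=W_1(G_x,G'_x)$ and $s(x)=\max_{i,j}|t_i(x)-t_j(x)|$. There is a set of at most $C$ points, containing the ends of $I_0$, with the following property. If $\gamma(x)\ell_0$ is the distance from $x\in I_0$ to this set, then at least one of*
$$
\Delta\le Cr,\qquad \Delta^k\le C\ell_0N_0,\qquad \gamma s\Delta^{k-1}\le CN_0\tag{7.3}
$$
*holds at $x$. The constant $C$ does not depend on $\omega$, $\omega'$ or $I_0$.*

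PROOF. On $I_0$, each difference $t_j-t_i$ is a polynomial $P_{ij}$ of degree less than $\alpha$ plus a remainder of $BV$ norm at most $Cr$. Take as the exceptional set the ends of $I_0$ and the real parts of the roots of the nonconstant $P_{ij}$.

Fix $x$ with $\gamma(x)>0$, and let $I$ be the interval of length $\gamma\ell_0$ centered at $x$. By factorization, each $P_{ij}$ stays within a constant factor of $P_{ij}(x)$ on $I$, and its variation there is at most $C|P_{ij}(x)|$.

Order the curves by their values at $x$. For a gap between consecutive values, let $D(x')$ be the total weight at $x'$ of the curves of $\omega$ below the gap, minus the same total for $\omega'$. The set of curves counted stays fixed as $x'$ varies. By the definition of $W_1$, some gap, of length $a$, satisfies
$$
a|D(x)|\ge\Delta/k,\qquad |D(x)|\le1.
$$
Suppose the first inequality in (7.3) fails for a large $C$. Then for $t_i$ below and $t_j$ above this gap,
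$$
\|1/(t_j-t_i)\|_{BV(I)}\le C/(t_j(x)-t_i(x)).\tag{7.4}
$$

We construct an interpolating polynomial that involves only these denominators. Start from the constant 1. Take the lowest unused curve $t_i$ below the gap and the highest unused curve $t_j$ above it, and multiply by
$$
1=\frac{t-t_i}{t_j-t_i}+\frac{t_j-t}{t_j-t_i}.
$$
Mark $t_i$ as used in the first resulting term and $t_j$ in the second. Repeat within each term until one side of the gap is exhausted. This takes at most $k$ steps.

Let $R_{x'}(t)$ be the sum of the terms in which the upper side is exhausted. It vanishes on the upper curves. The other terms vanish on the lower curves, so $R_{x'}=1$ there. Therefore $\int R_{x'}\,d(G_{x'}-G'_{x'})=D(x')$ on $I$.

At $x$, the first denominator of every term equals $s$ and the others are at least $a$. By (7.4), the coefficients of $R$ have $BV(I)$ norm at most $C/(sa^{k-1})$.

Since $D$ is Hölder-$1/2$, it stays within a factor 2 of $D(x)$ on a subinterval of $I$ of length $\min\{\gamma\ell_0,cD^2(x)\}$. Applying (7.2) there gives
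$$
sa^{k-1}|D(x)|\min\{\gamma\ell_0,cD^2(x)\}\le C\ell_0N_0.
$$
If the minimum is $\gamma\ell_0$, the third inequality of (7.3) follows. Otherwise the second follows, because $s\ge a$ and $|D|^3\ge|D|^k$. □

PROOF OF PROPOSITION 3.1. Let $\omega$ be the true parameter and
$$
\xi_{\mathcal C}=\delta^{-k}\ell^{-1}\sup_{I\subset\mathcal C}|\hat\nu(I)-\nu_\omega(I)|.
$$
The process $\hat\nu-\nu_\omega$ is centered and has independent increments, so Doob's inequality gives $E\xi_{\mathcal C}^2\le C\eta^{-2}$. Also $\sum_{\mathcal C}\ell\,\eta^{2\alpha-1}e_{\mathcal C}(\omega)\le\eta^{2\alpha}Q$. Hence, for every $A'>0$,
$$
E\sum_{\mathcal C}\ell\,1\{\kappa_{\mathcal C}(\omega)\ge A'\}\le C(\eta)/A'^2.\tag{7.5}
$$

Apply Lemma 7.2 to $\omega$ and $\tilde\omega_{\mathcal C}$, and use $s\ge\Delta$. With $C$ independent of $\eta$,
$$
\tilde\Delta(x):=\delta^{-1}W_1(\tilde G_x,G_x)\le C\gamma^{-1/k}\eta^{\alpha-1/2}e_{\mathcal C}(\omega)^{1/2}+C\gamma^{-1/k}(1+\xi_{\mathcal C}^{1/k})=:\Delta_1+\Delta_2.
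$$
For each $q<1$, the average of $\gamma^{-q}$ over a cell is bounded by a nonrandom constant. Since $k\ge3$,
$$
\int\Delta_1^2\,dx\le C\eta^{2\alpha},\qquad E\int\Delta_2^{5/2}dx\le C(\eta).
$$
This proves the proposition. It also shows that, for $B>0$,
$$
E\int\tilde\Delta^21\{\tilde\Delta>B\}\,dx\le C\eta^{2\alpha}+C(\eta)B^{-1/2},\tag{7.6}
$$
because the integrand is at most $4\Delta_1^2+4\Delta_2^21\{\Delta_2>B/2\}$. □

In the next lemmas $\eta$, $\varepsilon$ and $A$ are fixed.

LEMMA 7.3. *For each $A'>A+1$ there is $c>0$ such that, for large $n$, every ambiguous cell $\mathcal C$ has the following properties.*

(a) *All curves of all parameters with $\kappa_{\mathcal C}<A'$ lie within $\delta/c$ of each other on $\mathcal C$.*

(b) *For each such parameter, all weights are at least $c$ on $\mathcal C$, and the curves are at least $c\delta$ apart on a subinterval of length $c\ell$.*

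PROOF. Consider two parameters with $\kappa_{\mathcal C}<A'$ for which $\Delta>\varepsilon\delta/2$ on a set of measure at least $\varepsilon\ell/2$. Divide $\mathcal C$ into a fixed number of equal parts and apply Lemma 7.2 to each. Then $N_0=O(\delta^k)$.

If there are enough parts, $Cr<\varepsilon\delta/2$ on each. On the set in question, the first alternative of (7.3) is then impossible, and so is the second for large $n$. Discarding the points where $\gamma$ is small, we get $s=O(\delta)$ on a set of measure at least $\varepsilon\ell/4$. Each difference of curves is a polynomial of degree less than $\alpha$ plus $O(\delta)$. Remez's inequality therefore gives $s=O(\delta)$ on all of $\mathcal C$.

This argument applies to the two parameters that make the cell ambiguous. By the triangle inequality, it also applies to any $\omega$ with $\kappa_{\mathcal C}(\omega)<A'$ together with one of these two, say $\omega'$. This proves (a).

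Suppose (b) fails along a sequence with $n\to\infty$ and $c\to0$. Subtract the first curve $f_1$ of $\omega$ from all curves of $\omega$ and $\omega'$, divide by $\delta$, and rescale $\mathcal C$ to $[0,\eta]$. The resulting curves are bounded in $H^\alpha$. Along a subsequence they converge uniformly, and the weights converge to constants.

By (7.2) with $R_x(t)=(t-f_1(x))^l$, the integral over any interval of the difference of the rescaled $l$th moments is $O(\delta^{k-l})$. So the two limits have the same first $k-1$ moments everywhere. At some point they are at least $\varepsilon/2$ apart. By Lemma 7.1(a), both have exactly $m$ atoms there, which is a contradiction. □

We now introduce local scoring statistics. Put $S^*(y;\theta)=\mathbf I^{-1}(\theta)S(y;\theta)$. By Taylor's formula and R1,
$$
E_{\theta+t}S^*_l(Y;\theta)=t^l+O(|t|^{k+1}),\qquad E_\theta(S_k^*)^2=1/J(\theta).
$$
For a subsample of mean size $an$, a centering curve $q$ and an interval $I$ of length $O(h)$, define
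$$
Z_l(I)=\frac1{anh\delta^l}\sum_{X_i\in I}\frac{S^*_l(Y_i;f_0(X_i)+q(X_i))}{\pi(X_i)},\qquad 1\le l\le k.
$$
Suppose that $|f_j-q|\le C\delta$ on $I$ for all $j$, and let $M_l(x)$ be the $l$th moment of $(t-q(x))/\delta$ under $G_x$. For any $x\in I$,
$$
\begin{gathered}
EZ_l(I)=h^{-1}\int_IM_l\,dx'+o(1),\qquad \operatorname{Var}Z_l(I)=o(1)\quad(l<k),\\
\operatorname{Var}Z_k(I)=\frac{|I|/h}{a\pi(x)J(f_0(x)+q(x))}+o(1).
\end{gathered}\tag{7.7}
$$
The envelope in R1 gives Lindeberg's condition, so $Z_k(I)$ is asymptotically normal. These statements are uniform for fixed $C$. Statistics from disjoint intervals are independent.

Let $d(w,w')$ be the maximum-norm distance between the increasing rearrangements of two weight vectors. Let $x_{\mathcal C}$ be the left end of $\mathcal C$.

LEMMA 7.4. *There are estimators $\tilde w_{\mathcal C}$, based on the first two subsamples, such that*
$$
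\sup_{\omega\in\mathscr M}E\sum_{\mathcal C\ \mathrm{ambiguous}}\ell\,d(\tilde w_{\mathcal C},w(x_{\mathcal C}))\to0.
$$

PROOF. By a diagonal argument, it is enough to make the upper limit at most $C\varepsilon_1$ for a given $\varepsilon_1>0$. In each cell take $q=\tilde f_1$ and write $M=(M_1,\dots,M_k)$.

Choose $A'>A+1$ so that (7.5) is at most $\varepsilon_1$. Call an ambiguous cell *good* if $\kappa_{\mathcal C}(\omega)<A'$. By Lemma 7.3, there are $c>0$ and a compact set $\mathscr O_1\subset\mathscr O$ such that $M(x)\in\mathscr O_1$ on a fraction at least $c$ of every good cell.

Let $0\le\zeta\le1$ be continuous, compactly supported in $\mathscr O$, and equal to 1 on $\mathscr O_1$. For $v$ in a finite $\varepsilon_1$-net of probability vectors, put
$$
\Phi_v(M)=\zeta(M)\,d(v,w(M)),
$$
where $w(M)$ are the weights determined by $M\in\mathscr O$. Extended by zero, $\Phi_v$ is continuous and compactly supported in $\mathbb R^k$. By Lemma 7.1(b), $\Phi_v(M(x))=\zeta(M(x))\,d(v,w(x))$.

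Divide each ambiguous cell into a fixed number of equal pieces $I$, and let $\bar M_I$ be the average of $M$ over $I$. For any constant $A''$, Lemma 7.3(a) shows that the functions $M(hu)$ are bounded and equicontinuous on the ambiguous cells with $\kappa_{\mathcal C}(\omega)<A''$. By (7.5), we can therefore take the pieces so small that, for large $n$,
$$
E\sum_I\int_I\max_v|\Phi_v(M(x))-\Phi_v(\bar M_I)|\,dx\le c\varepsilon_1.\tag{7.8}
$$

From the second subsample form $\bar Z_I=hZ(I)/|I|$. The limiting variance of its last coordinate is known and bounded. Add independent normal noise to that coordinate so that this variance has a common value $\sigma^2$.

Convolution with $N(0,\sigma^2)$ in the last coordinate has dense range in $C_0(\mathbb R^k)$. Indeed, a finite signed measure that annihilates the range has zero Fourier transform. Choose $\psi_v\in C_0(\mathbb R^k)$ whose convolution is uniformly within $c\varepsilon_1$ of $\Phi_v$.

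Condition on the first subsample. By (7.7), the mean of $\psi_v(\bar Z_I)$ is within $c\varepsilon_1+o(1)$ of $\Phi_v(\bar M_I)$ on ambiguous cells where $\kappa_{\mathcal C}(\omega)$ is below any fixed bound. The $\psi_v$ are bounded and do not depend on that bound. So, by (7.5), the contribution of the other cells can be made arbitrarily small.

Now form groups of $\lceil\ell^{-1/2}\rceil$ consecutive cells. In each group let
$$
\Psi_v=\sum_I|I|\,\psi_v(\bar Z_I),\qquad z=\sum_I\int_I\zeta(M(x))\,dx,
$$
with the sums over the pieces of its ambiguous cells. On a group, $w(x)$ differs from a constant $w$ by $o(1)$. The summands of $\Psi_v$ are conditionally independent. With (7.8), this gives
$$
E\sum_{\text{groups}}\max_v|\Psi_v-z\,d(v,w)|\le3c\varepsilon_1+o(1).
$$

On each group let $\tilde w$ minimize $\Psi_v$. Then
$$
z\,d(\tilde w,w)\le z\varepsilon_1+2\max_v|\Psi_v-z\,d(v,w)|.
$$
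The good cells of the group have total length at most $z/c$. Hence all good cells together contribute at most $7\varepsilon_1+o(1)$ to the sum in the lemma. The other ambiguous cells contribute at most $\varepsilon_1$. □

The next lemma removes the boundary conditions from (2.3).

LEMMA 7.5. *Let $T\ge2\eta$, and let $\Pi$ be a finite prior on $(H^\alpha[0,T])^m$ with constant weights and common $M_1,\dots,M_{k-1}$. Suppose that, on $[0,\eta]$ and on $[T-\eta,T]$, every support point has energy at most $A_1$ and satisfies $|g_i-g_j|\le A_1$. Then the Bayes risk in* (2.2), *with the loss restricted to $[\eta,T-\eta]$, is at most*
$$
P\,\big(e(\Pi)+C(A_1,\eta)\big)^\beta(T\lambda^{-1/k})^{1-\beta}.
$$

PROOF. Let $0\le\chi\le1$ be smooth, equal to 0 near the ends and equal to 1 on $[\eta,T-\eta]$, with derivatives bounded in terms of $\eta$. Replace $g_j$ by $M_1+\chi(g_j-M_1)$. This adds at most $C(A_1,\eta)$ to the energy.

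The $l$th central moment is multiplied by $\chi^l$. So the first $k-1$ moments remain common, and the new $k$th moment is $\chi^kM_k$ plus a known function. The new observation can be generated from the old one by multiplying by $\chi^k$ and adding a known drift and independent noise. Since $\Gamma_u$ is unchanged on $[\eta,T-\eta]$, the new Bayes risk is at least the risk to be bounded.

Near the ends, all curves now equal $M_1$. Subtract a common polynomial of degree less than $\alpha$ so that the boundary conditions hold at 0. Let $q$ be the common Taylor polynomial of degree $\alpha-1$ at $T$. Extend the curves to $[T,2T]$ by $q(u)-\bar g_j(u-T)$, where $\bar g$ is an independent copy of $g$.

Translation by a known function and reflection do not change the Bayes risk. Thus risk, energy and length all double. The terminal polynomial becomes $q(u)-q(u-T)$, which has lower degree. After $\alpha$ such doublings it is zero, and the prior is matched. Now apply (2.3), whose ratio is unchanged when risk, energy and length are multiplied by the same factor. □

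From now on put
$$
\lambda(x)=(1-3\eta)\pi(x)J_K(x),\qquad \Lambda=\int_0^1\lambda^{-1/k}dx,
$$
$$
a_1=P\beta(\Lambda/Q)^{1-\beta},\qquad a_2=P(1-\beta)(Q/\Lambda)^\beta.
$$
The inequality between the arithmetic and geometric means gives
$$
Pe^\beta y^{1-\beta}\le a_1e+a_2y\quad(e,y\ge0),\qquad a_1Q+a_2\Lambda=PQ^\beta\Lambda^{1-\beta}.\tag{7.9}
$$
Fix $B$ and write $L_B=\min\{\delta^{-1}W_1,3B\}^2$.

LEMMA 7.6. *Fix $A_1$, $A_2$, $N$ and a sequence $\varepsilon_n\to0$. Let $\mathcal S=[x',x'+hT]$ be a union of between $2$ and $N$ cells, and let $\mathcal S^\circ$ be $\mathcal S$ without its two end cells. Given a polynomial $q$ of degree less than $\alpha$ and a probability vector $\tilde w$, let $\Omega$ be the set of $\omega\in\mathscr M$ such that:*

(i) *on both end cells $e_{\mathcal C}(\omega)\le A_1$ and $|f_i-f_j|\le A_1\delta$, and on the first cell $|f_j-q|\le A_1\delta$;*

(ii) *$e_{\mathcal S}(\omega)\le A_2$ and $d(w(x'),\tilde w)\le\varepsilon_n$.*

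*For large $n$, uniformly in $(\mathcal S,q,\tilde w)$, there is an estimator $\check G$ based on the third subsample with*
$$
\sup_{\omega\in\Omega}\Big\{h^{-1}E\int_{\mathcal S^\circ}L_B(\check G_x,G_x)\,dx-a_1e_{\mathcal S}(\omega)\Big\}\le a_2T\lambda(x')^{-1/k}+C_1.\tag{7.10}
$$
*Here $C_1=a_1C(A_1,\eta)+1$ does not depend on $N$ or $A_2$.*

PROOF. It suffices to consider a sequence of nonempty sets $\Omega$ along which $T$ is constant and $x'$, $q(x')$ and $\tilde w$ converge. Denote the limits of $x'$ and $\tilde w$ by $x$ and $w$.

Put $g_j(u)=(f_j-q)(x'+hu)/\delta$. By (i) and (ii), these curves lie in a fixed ball of $H^\alpha[0,T]$, which is compact in the uniform norm. After relabeling, the weights tend uniformly to $w$.

The rescaled mixing distributions have a common compact support and are equicontinuous in $u$. So a fixed finite set of measure-valued step functions approximates every Bayes risk for the loss in (7.10) to within $1/4$. We restrict the estimators to these actions.

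The experiment is dominated, the action set is finite and the penalized loss is bounded. The minimax theorem [Le Cam (1986)] then says that the minimax value equals the supremum of the Bayes values over finitely supported priors. Choose priors $\Pi_n$ within $1/4$ of this supremum. Along a subsequence, the laws of $g$ converge weakly to some $\Pi_\infty$.

Consider the statistics $Z([x',x'+hu])$ for rational $u$. By (7.7), they converge in law, jointly with $g$, to the following observation. The functions $M_1,\dots,M_{k-1}$ are seen exactly, and $M_k$ is seen as in (2.2) with an intensity at least $\lambda(x)$.

Any randomized rule for this limit can be approximated in $L_1$ by continuous rules that use finitely many coordinates. The energy is lower semicontinuous. Therefore the upper limit of the Bayes values of $\Pi_n$ is at most the penalized Bayes value of $\Pi_\infty$ in the limit experiment.

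Condition on $M_1,\dots,M_{k-1}$. The last value becomes an average of values of priors under which these functions are fixed. Such a prior can be approximated by a finite one with the same fixed functions. To do so, partition its support into sets of small uniform diameter, and move the mass of each set to a point of that set with nearly minimal energy. The risk changes arbitrarily little, because both the loss and the law of (2.2), in total variation, are uniformly continuous in $g$.

The conditions on the end cells survive these limits. By Lemma 7.5 and (7.9), each such finite prior has value at most $a_2T\lambda(x)^{-1/k}+a_1C(A_1,\eta)+1/4$. This proves (7.10). □

PROOF OF THEOREM 3.1. We first reduce to the bounded loss. Given any estimator $\check G$, let $\hat G_x=\check G_x$ if $W_1(\check G_x,\tilde G_x)\le2B\delta$, and let $\hat G_x=\tilde G_x$ otherwise. By the triangle inequality,
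$$
\delta^{-2}W_1^2(\hat G_x,G_x)\le L_B(\check G_x,G_x)+9\tilde\Delta^2(x)1\{\tilde\Delta(x)>B\}.\tag{7.11}
$$

Fix $\eta$, $B$ and $\varepsilon$. Using (7.5), choose $A$ so that the cells with $\kappa_{\mathcal C}(\omega)\ge A-1$ have expected total length at most $\varepsilon$. On any other cell that is not ambiguous, the average $L_B$-loss of the pilot is at most $\varepsilon^2+9B^2\varepsilon$.

Divide the cells into blocks of $N\ge1/\varepsilon$ consecutive cells. Consider a block with more than $2\lceil\varepsilon N\rceil$ ambiguous cells. Choose $\mathcal C'$ uniformly among its first $\lceil\varepsilon N\rceil$ ambiguous cells, and $\mathcal C''$ uniformly among its last $\lceil\varepsilon N\rceil$. Let $\mathcal S$ be the segment from $\mathcal C'$ to $\mathcal C''$.

On $\mathcal S^\circ$ let $\check G$ be the estimator of Lemma 7.6. For it, take $\tilde w=\tilde w_{\mathcal C'}$, and let $q$ be the Taylor polynomial of degree $\alpha-1$ of $\tilde f_1$ at $x_{\mathcal C'}$. Everywhere else put $\check G=\tilde G$. The ambiguous cells outside the sets $\mathcal S^\circ$ have total length at most $4\varepsilon+o(1)$.

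We next bound the total length of the segments for which the true $\omega$ is not in $\Omega$. Because the end cells are chosen at random, (7.5) shows that the segments with $\kappa_{\mathcal C}(\omega)\ge A'$ in an end cell have expected length at most $2C(\eta)/(\varepsilon A'^2)$. Choose $A'>A+1$ so that this is at most $\varepsilon$. On the other segments, Lemma 7.3(a) and (3.1) give condition (i), with a constant $A_1$ that does not depend on $N$.

Now choose $N$ so that $C_1/(N\eta)\le\varepsilon$. Since $\sum e_{\mathcal S}(\omega)\le Q/h$, we can then choose $A_2$ so that the segments with $e_{\mathcal S}(\omega)>A_2$ have length at most $\varepsilon$. By Lemma 7.4, for a suitable $\varepsilon_n\to0$, the condition on the weights fails on segments of expected length $o(1)$.

On the remaining segments apply (7.10), conditionally on the first two subsamples and the choice of end cells. There are at most $1/(N\eta h)$ segments. Summing and using (7.9), we obtain
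$$
\sup_{\omega\in\mathscr M}E\int_0^1L_B(\check G_x,G_x)\,dx\le PQ^\beta\Lambda^{1-\beta}+C(1+B^2)\varepsilon+o(1),
$$
with an absolute constant $C$.

Combine this with (7.11) and (7.6). Let $n\to\infty$, then $\varepsilon\to0$, then $B\to\infty$, and finally $\eta\to0$. Since $\Lambda^{1-\beta}\to F(\pi,J_K)^{-2\alpha\beta}$, (3.2) follows. □

PROOF OF THEOREM 4.1. Let the weights be $(w,1-w)$ with $0<w<1/2$. This loses nothing, because the risk is zero when $w=0$ or $w=1/2$. Put $\varphi=g_1-g_2$, so that
$$
g_1=M_1+(1-w)\varphi,\qquad g_2=M_1-w\varphi.
$$
A prior is matched exactly when $M_1$ and $|\varphi|$ are common to its support.

Fix one support point, with difference $\varphi_0$. Remove from $[0,T]$ the closed set on which $\varphi_0,\dots,\varphi_0^{(\alpha-1)}$ all vanish. On that set $\Gamma_u$ is known. On each remaining interval $I$ we have $\varphi_0\in H_0^\alpha(I)$.

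At a zero of $\varphi_0$ inside $I$, some derivative of order less than $\alpha$ is nonzero. Such a zero is isolated, and the sign of $\varphi/\varphi_0$ cannot change there, because $\varphi$ has $\alpha-1$ continuous derivatives. Hence $\varphi=\pm\varphi_0$ throughout $I$. Let $p$ be the probability of the plus sign.

The two possible measures are at distance $4w(1-2w)|\varphi_0|$, and their third moments differ by $2w(1-w)(1-2w)\varphi_0^3$. For two measures at distance $\Delta$ with posterior probabilities $q$ and $1-q$, the least posterior squared $W_1$-loss is $q(1-q)\Delta^2$. It is attained by a mixture of the two. So the Bayes risk on $I$, using only the observations in $I$, is
$$
16w^2(1-2w)^2\operatorname{mmse}(p,z)\int_I\varphi_0^2,\qquad z=\lambda[2w(1-w)(1-2w)]^2\int_I\varphi_0^6.
$$
Completing the square in $M_1^{(\alpha)}$ shows that the mean energy $e_I$ on $I$ satisfies
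$$
e_I\ge\big[\tfrac12+2p(1-p)(1-2w)^2\big]\int_I(\varphi_0^{(\alpha)})^2,
$$
with equality for $M_1=(1-2w)(1-2p)\varphi_0/2$.

Let $P_2$ be the right side of (4.1). The last two displays and scale invariance bound the risk on $I$ by $P_2e_I^\beta(|I|\lambda^{-1/k})^{1-\beta}$. Summing over $I$ with Hölder's inequality gives $P\le P_2$. Two-point priors on $[0,1]$, with the stated choice of $M_1$ and with $\lambda$ chosen to give any prescribed $z$, show that $P\ge P_2$. □
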